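\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{C\'ea's lemma for consistent PINNs for the heat equation:\\ the optimal remainder up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how close a loss built from $m$ point values of the residuals of the heat equation can come to C\'ea's lemma in the natural norm of $L^2(H^1)\cap H^1(H^{-1})$. The loss may be random, but it is fixed in advance and must work for every trial set of at most $2^n$ functions. On the cube in dimension $d\ge2$ we treat residuals in space-time Besov balls of continuous functions, with integrability at most $2$ for the boundary and initial residuals. The best remainder is an explicit function of $n$ and $m$ with three regimes. It matches the optimal recovery error at $n=m$ and can be smaller by a power of $n/m$. For bounded residuals that are parabolically Lipschitz on the boundary, the best remainder is $\sqrt{n/m}$ in every dimension $d\ge2$. It is attained by an order statistic of local residual averages. On this class no least-squares collocation loss can do better than $m^{-1/4}$, and the usual PINN and consistent PINN losses leave a remainder that does not tend to zero.
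\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{RPK} solve a differential equation by minimizing a loss assembled from finitely many point values of the residual. For Galerkin methods the basic a priori statement is C\'ea's lemma: in the natural norm of the problem, the computed function is as good as the best trial function, up to a constant. For a collocation method such a statement must carry a remainder, because only finitely many points are inspected. The smallest possible remainder tells us how many collocation points a trial set of a given size requires.

We study this question for the heat equation
\begin{equation}\label{heat}
u_t-\Delta u=f\ \text{ in }\Omega_T,\qquad u=g\ \text{ on }\Sigma,\qquad u(\cdot,0)=u_0\ \text{ in }\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain of unit volume, $\Omega_T=\Omega\times(0,1)$ and $\Sigma=\partial\Omega\times(0,1)$. The error is measured in the natural norm $\tn{\cdot}$ of
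\[
V=L^2(0,1;H^1(\Omega))\cap H^1(0,1;H^{-1}(\Omega)).
\]
Let $\N$ be a set of at most $2^n$ trial functions, for example networks whose weights are stored in $n$ bits. We look for a loss with $m$ data sites whose minimizers $\hat v\in\N$ satisfy
\begin{equation}\label{cea}
\tn{u-\hat v}\le A\min_{v\in\N}\tn{u-v}+\varepsilon
\end{equation}
with a fixed constant $A$ and with $\varepsilon$ as small as possible.

\subsection{Literature survey}
Bonito, DeVore, Petrova and Siegel \cite{BDPS} introduced consistent PINNs (CPINNs) for the Poisson equation. Under Besov assumptions on the data and on the trial function, their loss bounds the error up to the optimal recovery error. Mishra and Khan \cite{MK} proposed the parabolic counterpart, and we adopt their equation, norm and space-time model classes. Both papers replace the $H^{-1}$ norm of the residual by a discrete $L^\gamma$ norm, $\gamma=2d/(d+2)$, with a modification for $d=2$. The resulting control is one-sided, since an accurate trial function can have a large loss. Its remainder also does not improve when the trial set is small.

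Two-sided control is the aim of variational losses, which discretize the dual norm by a test space \cite{BCP,TPM,RVPINN,MR}, by an adversarial network \cite{MSS}, or by random test functions \cite{Mar}. Quasi-optimality results in that setting typically rest on an inf-sup or Fortin condition between the trial and test sets. First-order least-squares formulations \cite{FK} avoid the dual norm at the price of a flux variable and a stronger norm. Minimax rates for noisy samples are given in \cite{Lu} for elliptic problems and in \cite{ZCT} for the heat equation. We know of no earlier determination of the best remainder in \eqref{cea}.

The closest results on sample complexity concern linear problems. They are Heinrich's analysis of randomized approximation in negative Sobolev norms \cite{Hei} and the optimal confidence bounds of Kunsch and Rudolf for integration \cite{KR}.

Several of our tools are borrowed. The order statistic in section~\ref{sec:order} adapts the precision sampling of Andoni, Krauthgamer and Onak \cite{AKO} and the priority sampling of Duffield, Lund and Thorup \cite{DLT}, combined with the median of means \cite{NY}. Subtracting a deterministic approximation before sampling, and proving lower bounds with randomly signed bumps, go back to Bakhvalov \cite{Bak}. Sparse grids are due to Smolyak; see \cite{DTU}.

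\subsection{Principal contributions}
Let $\Omega$ be the cube, and let the residuals of the trial functions lie in the model classes of section~\ref{sec:spaces}. In particular, the interior residual lies in the unit ball of $B^\theta_{p'}(0,1;B^s_p(\Omega))$, where $s>d/p$, $\theta>1/p'$ and $1\le p,p'\le\infty$. Put
\begin{equation}\label{rhokappa}
\rho=\min\Big\{\frac sd,\ \theta\Big\},\qquad
\kappa=\min\Big\{\frac{s+1}d+\frac12-\frac1p,\ \ \theta+\frac12-\frac1{p'}\Big\},
\end{equation}
and define a polygon and a rate by
\begin{equation}\label{rate}
\begin{gathered}
\mathcal P=\{(\alpha,\beta)\in[0,\infty)^2:\ \beta\le\rho,\ \ \alpha+\beta\le\kappa,\ \ 2\alpha+d\beta\le s+1\},\\
\varepsilon(n,m)=\min_{(\alpha,\beta)\in\mathcal P}\ (n/m)^{\alpha}\,m^{-\beta}.
\end{gathered}
\end{equation}
Our results are the following.
\begin{itemize}
\item Up to logarithms, the best remainder in \eqref{cea} is $\varepsilon(n,m)$ plus the recovery errors of the boundary and initial data (Theorem~\ref{thm:main}). The loss that attains it bounds the error from above and below (Theorem~\ref{thm:besovloss}). Hence the optimal recovery error is not a barrier for error control. For $d=3$, $s=\theta=1$ and $p=p'=\infty$, the interior recovery error is $m^{-1/3}$, whereas $\varepsilon(n,m)=n/m$ for $n\le m^{1/3}$.
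\item If the residuals are only bounded, and parabolically Lipschitz on $\Sigma$, the best remainder is $\sqrt{n/m}$ up to logarithms (Theorem~\ref{thm:bounded}). The upper bound holds on Lipschitz domains, with $A$ arbitrarily close to $1$, and extends to networks with bounded real weights (Corollary~\ref{cor:net}).
\item The familiar losses cannot attain these rates. The standard PINN loss and the loss of \cite{MK} have a remainder bounded below independently of $m$. On the bounded class, every least-squares collocation loss has a remainder of order at least $m^{-1/4}$ (Theorem~\ref{thm:old}).
\end{itemize}
Throughout, the data sites are not adapted to the observed values or to the trial set. The lower bounds concern the worst trial set of the given size, not a particular architecture. Losses that also use $\nabla v$ after an integration by parts lie outside this model. We count residual evaluations and make no claim about the cost of minimization.

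\subsection{Outline of paper}
Section~\ref{sec:framework} fixes the spaces and defines collocation losses. Section~\ref{sec:dyadic} contains the deterministic approximation estimates. Section~\ref{sec:optimal} states the optimal rates and proves the lower bounds. Section~\ref{sec:norms} constructs the losses and proves the upper bounds, and section~\ref{sec:end} concludes.

\section{Function spaces and numerical framework}\label{sec:framework}
\subsection{Function spaces}\label{sec:spaces}
We write $\|\cdot\|_{p',p}$ for the norm of $L^{p'}(0,1;L^p(\Omega))$. As in \cite{MK}, a prime marks a temporal exponent, not a conjugate one. Let $H^{-1}(\Omega)$ carry the norm dual to $\|\nabla\cdot\|_2$ on $H^1_0(\Omega)$, and put $Y=L^2(0,1;H^{-1}(\Omega))$. On the lateral boundary we use
\[
\|z\|^2_{H^{1/2,1/4}}=\|z\|_{L^2(\Sigma)}^2
+\int_0^1\!\!\iint_{\partial\Omega\times\partial\Omega}\frac{|z(x,t)-z(y,t)|^2}{|x-y|^d}
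+\int_{\partial\Omega}\iint_{(0,1)^2}\frac{|z(x,t)-z(x,t')|^2}{|t-t'|^{3/2}} .
\]
The \emph{residuals} of $z\in V$ are $z_t-\Delta z$, $z|_\Sigma$ and $z(\cdot,0)$. For an error $z=u-v$ they equal $f+\Delta v-v_t$, $g-v$ and $u_0-v(\cdot,0)$. The map from $z$ to its residuals is an isomorphism of $V$ onto $Y\times H^{1/2,1/4}(\Sigma)\times L^2(\Omega)$; see \cite[Chapter~4, \S15.5]{LM}, and \cite{Cos} for Lipschitz domains. We therefore equip $V$ with the equivalent norm
\[
\tn z^2=\|z_t-\Delta z\|_Y^2+\|z|_\Sigma\|^2_{H^{1/2,1/4}}+\|z(\cdot,0)\|_2^2 .
\]

Let $P_\tau$ be the Dirichlet heat semigroup of $\Omega$, acting in $x$ only. The spectral theorem gives
\begin{equation}\label{semigroup}
\|w\|_Y^2=2\int_0^\infty\|P_\tau w\|_{2,2}^2\,d\tau .
\end{equation}
The kernel $G_\tau(x,y)$ of $P_\tau$ is positive and is bounded by the free heat kernel. So it is at most $(4\pi\tau)^{-d/2}$ and has integral at most $1$ in $y$. By H\"older's inequality, functions $w$ on $\Omega$ satisfy
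\begin{equation}\label{kernel}
P_\tau(w^2)\le(4\pi\tau)^{-1}\|w\|_d^2,\qquad P_\tau1\le\min\{1,(4\pi\tau)^{-1}\}.
\end{equation}
With $1/\gamma=1/2+1/d$, the norm of $P_\tau:L^\gamma\to L^2$ is at most $(4\pi\tau)^{-1/2}$, and it decays exponentially for $\tau\ge1$. Splitting \eqref{semigroup} at $\tau=h^2$ and $\tau=1$ gives
\begin{equation}\label{sobolev}
\|w\|_Y\lesssim\sqrt{\log(1/h)}\,\|w\|_{2,\gamma}+h\|w\|_{2,2},\qquad 0<h\le\tfrac12 .
\end{equation}
This form of the Sobolev embedding also covers $d=2$.

\medskip\noindent\textbf{Besov classes.}
Whenever Besov spaces appear, $\Omega=(0,1)^d$. We write $B^s_p$ for $B^s_{p\infty}$. For an integer $\ell>s$ this is the real interpolation space $(L^p,W^{\ell,p})_{s/\ell,\infty}$, also for functions with values in a Banach space \cite{DL,Am}. Let
\begin{itemize}
\item $\mathcal F$ be the unit ball of $\mathcal B=B^\theta_{p'}(0,1;B^s_p(\Omega))$, where $1\le p,p'\le\infty$, $s>d/p$ and $\theta>1/p'$;
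\item $\mathcal G$ be the trace on $\Sigma$ of the unit ball of $B^{\bar\theta}_{\bar p'}(0,1;B^{\bar s}_{\bar p}(\Omega))$, where $1\le\bar p,\bar p'\le2$, $\bar s>d/\bar p$ and $\bar\theta>1/\bar p'$;
\item $\mathcal M$ be the unit ball of $B^{\check s}_{\check p}(\Omega)$, where $1\le\check p\le2$ and $\check s>d/\check p$.
\end{itemize}
These classes consist of continuous functions. Let $\U$ be the set of $z\in V$ whose residuals belong to $\mathcal F\times\mathcal G\times\mathcal M$, and put
\begin{equation}\label{R}
\begin{gathered}
\bar\kappa=\min\Big\{\frac{\bar s-1-d/\bar p+d/2}{d-1},\ \ \bar\theta+\frac14-\frac1{\bar p'}\Big\},\qquad
\check\kappa=\frac{\check s}d+\frac12-\frac1{\check p},\\
R(n,m)=\varepsilon(n,m)+m^{-\bar\kappa}+m^{-\check\kappa}.
\end{gathered}
\end{equation}
If $u$ and the trial functions lie in a fixed multiple of $\U$, then so do the errors $u-v$. By scaling we may assume that the errors lie in $\U$.

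\medskip\noindent\textbf{Bounded residuals.}
Consider the disjoint union of $\Omega$, $\Sigma$, $(\partial\Omega)^2\times(0,1)$ and $\partial\Omega\times(0,1)^2$. Let $\nu$ be the measure with densities $1$, $1$, $|x-y|^{2-d}$ and $|t-t'|^{-1/2}$ on these four sets. Its total mass $|\nu|$ is finite. On the same sets let $\mathcal Dz$ equal
\[
z(x,0),\qquad z(x,t),\qquad\frac{z(x,t)-z(y,t)}{|x-y|},\qquad\frac{z(x,t)-z(x,t')}{|t-t'|^{1/2}} .
\]
Then $\tn z^2=\|z_t-\Delta z\|_Y^2+\int(\mathcal Dz)^2d\nu$. For $z\in V$ with continuous residuals define
\[
\Gamma(z)=\sup|z_t-\Delta z|+|\nu|^{1/2}\sup|\mathcal Dz|,\qquad \K_\infty=\{z:\Gamma(z)\le1\}.
\]
Thus $\Gamma$ controls the boundary residual in the parabolic Lipschitz norm, and the other two residuals in the maximum norm only.

Unless they are called absolute, constants may depend on $\Omega$, on the parameters of the classes and on $A$. They never depend on $n$ or $m$.

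\subsection{Collocation losses and their remainders}
\begin{definition}
Let $\K\subset V$ be a class of errors with continuous residuals. A \emph{collocation loss with $m$ sites} consists of a random set of at most $m$ interior, boundary and initial sites and a random functional $\Ls:\K\to\mathbb R$. We require that $\Ls(z)=\Ls(z')$ whenever the corresponding residuals of $z$ and $z'$ agree at all sites.

The loss has \emph{remainder $\varepsilon$ for $2^n$ trial functions} if the following holds for every set $Z\subset\K$ with $1\le\#Z\le2^n$. With probability at least $3/4$, every minimizer $\hat z$ of $\Ls$ on $Z$ satisfies
\[
\tn{\hat z}\le A\min_{z\in Z}\tn z+\varepsilon .
\]
The infimum of such $\varepsilon$ over all losses with $m$ sites is denoted by $\E_{n,m}(\K,A)$.
\end{definition}

For $Z=u-\N$ this is \eqref{cea}. The value $\Ls(u-v)$ depends only on $v$ and on $m$ point values of $f$, $g$ and $u_0$. The law of the loss may depend on $n$, $m$ and $\K$, but not on $Z$. Deterministic losses, such as those of \cite{BDPS,MK}, are a special case.

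\section{Dyadic decomposition and sparse interpolation}\label{sec:dyadic}
Fix an integer $\ell>\max\{s,\theta,\bar\theta\}$. Partition $\bar\Omega$ into dyadic cubes of side $2^{-j}$, taken half-open except at the upper faces of $\bar\Omega$. Let $\mathcal S_j$ be the space of piecewise polynomials of degree less than $\ell$ in each variable. We use two projectors onto $\mathcal S_j$, both defined cube by cube:
\begin{itemize}
\item $\Pi_j$ is the orthogonal projector for a rescaled copy of a fixed nonzero weight $0\le\psi\in C_c^\infty((0,1)^d)$;
\item $L_j$ is Lagrange interpolation at a rescaled copy of a fixed tensor grid of $\ell^d$ interior nodes.
\end{itemize}
Define $\mathcal S'_k$, $\Pi'_k$ and $L'_k$ in the same way in time. Operators with index $-1$ are zero. Set
\[
w_{jk}=(\Pi_j-\Pi_{j-1})(\Pi'_k-\Pi'_{k-1})w,\qquad [w]=\sup_{j,k\ge0}2^{js+k\theta}\|w_{jk}\|_{p',p}.
\]

The operators $\Pi_j$ are uniformly bounded on $L^p$ and reproduce polynomials. The Bramble--Hilbert lemma and interpolation show that $\Pi_j-\Pi_{j-1}$ maps $B^s_p$ to $L^p$ with norm $O(2^{-js})$. The same holds in time for Banach-valued functions, by Taylor's formula. Moreover, the adjoint of $\Pi_j$ maps $L^2$ to $H^1_0$ with norm $O(2^j)$. Hence
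\begin{equation}\label{blocks}
[w]\le C_1\|w\|_{\mathcal B},\qquad \|w_{jk}\|_{2,2}\lesssim2^j\|w\|_Y .
\end{equation}
For $\phi\in\mathcal S_j\otimes\mathcal S'_k$, the equivalence of norms on polynomials gives
\begin{equation}\label{inverse}
\sup|\phi|\lesssim2^{jd/p+k/p'}\|\phi\|_{p',p},\qquad
\|\phi\|_{q_2,q}\lesssim2^{k(1/q_1-1/q_2)_+}\|\phi\|_{q_1,q}.
\end{equation}
Since $s>d/p$ and $\theta>1/p'$, there is $c>0$ with
\begin{equation}\label{tail}
\sup|w_{jk}|\lesssim2^{-c(j+k)}[w].
\end{equation}
If $w$ is continuous and $[w]<\infty$, then $\sum w_{jk}$ converges absolutely and uniformly to $w$. It follows that
\[
\widetilde{\mathcal F}=\{w\in C(\bar\Omega_T):[w]\le C_1\}
\]
is a compact convex subset of $C(\bar\Omega_T)$ that contains $\mathcal F$.

The sparse grid $\mathcal X_\lambda$ is the union of the nodes of $L_jL'_k$ over $jd+k\le\lambda$. For $\lambda\ge1$ it has $O(\lambda2^\lambda)$ points.

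\begin{lemma}\label{lem:zeros}
Let $w$ be continuous and vanish on $\mathcal X_\lambda$, $\lambda\ge1$. For each fixed $\beta\in[0,\rho]$,
\[
\|w_{jk}\|_{p',p}\lesssim\lambda2^{-\beta\lambda}\,2^{-j(s-d\beta)-k(\theta-\beta)}[w].
\]
\end{lemma}

\begin{proof}
We may assume that $\beta>0$ and $[w]=1$. Put $H_{jk}=(L_j-L_{j-1})(L'_k-L'_{k-1})$. Then $H_{jk}w_{j'k'}=0$ unless $j'\ge j$ and $k'\ge k$. In that case each cube of level $j'$ and each interval of level $k'$ contains a bounded number of the nodes involved. Bounding nodal values by local norms, first in space and then in time, gives
\[
\|H_{jk}w_{j'k'}\|_{p',p}\lesssim2^{(j'-j)d/p+(k'-k)/p'}\,2^{-j's-k'\theta}.
\]
Summing over $j'$ and $k'$, we get
\begin{equation}\label{surplus}
\|H_{jk}w\|_{p',p}\lesssim2^{-js-k\theta}.
\end{equation}
Since $L_jL'_kw\to w$ uniformly, $w=\sum H_{j'k'}w$. The terms with $j'd+k'\le\lambda$ vanish. The $(j,k)$ block of $H_{j'k'}w$ is zero unless $j'\ge j$ and $k'\ge k$. As $s\ge d\beta$ and $\theta\ge\beta$, we conclude that
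\[
\|w_{jk}\|_{p',p}\lesssim\sum_{\substack{j'\ge j,\ k'\ge k\\ j'd+k'>\lambda}}2^{-j's-k'\theta}
\le2^{-j(s-d\beta)-k(\theta-\beta)}\sum_{j'd+k'>\lambda}2^{-\beta(j'd+k')} .
\]
The last sum is $O(\lambda2^{-\beta\lambda})$.
\end{proof}

For the rest of this section let $m$ exceed a suitable constant. Let $\lambda$ be the largest integer with $\#\mathcal X_\lambda\le m/4$, so that $m/\log m\lesssim2^\lambda\lesssim m$. The next theorem is the source of the polygon $\mathcal P$. Its left-hand side is the quantity that will govern the sampling error in section~\ref{sec:norms}.

\begin{theorem}\label{thm:split}
Let $w\in2\widetilde{\mathcal F}$ vanish on $\mathcal X_\lambda$, and let $1\le n\le m$. Let $(\alpha,\beta)$ be a vertex of $\mathcal P$, and put $\mu=1/(1+s-d\beta)\in(0,1]$. Then $w=w_0+w_1$ with
\[
\big\||w_0|\big\|_Y+\sqrt{n/m}\,\|w_1\|_{\infty,d}
\lesssim(\log m)^C\Big(\|w\|_Y^{1-\mu}\big((n/m)^\alpha m^{-\beta}\big)^\mu+m^{-\kappa}\Big).
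\]
\end{theorem}

\begin{proof}
Put $N=m/n$ and $\eta=\mu\alpha$. The constraint $2\alpha+d\beta\le s+1$ says that $\eta\le1/2$. Define
\[
\frac1{q'}=\frac12-\eta,\qquad\frac1q=\frac12+\frac1d-\eta .
\]

\textbf{Step 1: a bound for $\|w\|_{q',q}$.}
Let $1/\tilde p=(1-\mu)/2+\mu/p$ and $1/\tilde p'=(1-\mu)/2+\mu/p'$. H\"older's inequality, \eqref{blocks} and Lemma~\ref{lem:zeros} give
\[
\|w_{jk}\|_{\tilde p',\tilde p}\le\|w_{jk}\|_{2,2}^{1-\mu}\|w_{jk}\|_{p',p}^{\mu}
\lesssim\|w\|_Y^{1-\mu}(\lambda2^{-\beta\lambda})^\mu\,2^{-k\mu(\theta-\beta)} .
\]
The powers of $2^j$ cancel because $1-\mu=\mu(s-d\beta)$. The constraint $\alpha+\beta\le\kappa$ is equivalent to the two inequalities
\[
\frac1{\tilde p}\le\frac1q,\qquad\frac1{\tilde p'}-\frac1{q'}\le\mu(\theta-\beta).
\]
By \eqref{inverse}, it follows that $\|w_{jk}\|_{q',q}\lesssim\|w\|_Y^{1-\mu}(\lambda2^{-\beta\lambda})^\mu$. We use this for $j+k\le C\log m$, and \eqref{tail} for the remaining blocks. This gives
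\begin{equation}\label{GN}
\|w\|_{q',q}\lesssim(\log m)^C\|w\|_Y^{1-\mu}m^{-\mu\beta}+m^{-\kappa}.
\end{equation}

\textbf{Step 2: truncation.}
We claim that $w=w_0+w_1$ with $|w_0|\le|w|$ and
\begin{equation}\label{trunc}
\|w_0\|_{2,\gamma}\le N^{-\eta}\|w\|_{q',q},\qquad\|w_1\|_{\infty,d}\le N^{1/2-\eta}\|w\|_{q',q}.
\end{equation}
For $\eta=0$ take $w_0=w$, and for $\eta=1/2$ take $w_1=w$. Otherwise $\gamma<q<d$ and $q'<\infty$. Normalize $\|w\|_{q',q}=1$ and put $F(t)=\|w(\cdot,t)\|_q$. Where $F>0$, let $h=NF^{-q'}$, and let $w_0$ be the restriction of $w$ to the set $\{|w|>Fh^{1/q}\}$. Then
\[
\|w_1(\cdot,t)\|_d\le Fh^{1/q-1/d}=N^{1/2-\eta},\qquad
\|w_0(\cdot,t)\|_\gamma\le Fh^{1/q-1/\gamma}=N^{-\eta}F^{q'/2}.
\]
Since $\int_0^1F^{q'}=1$, this proves \eqref{trunc}.

Finally, $\sup|w|\lesssim1$ by \eqref{tail}. So \eqref{sobolev} gives $\||w_0|\|_Y\lesssim\sqrt{\log m}\,\|w_0\|_{2,\gamma}+m^{-\kappa}$. Combining this with \eqref{GN} and \eqref{trunc} completes the proof.
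\end{proof}

For the boundary and initial residuals, ordinary sparse interpolation suffices.

\begin{lemma}\label{lem:boundary}
There are linear maps $\mathcal I_\Sigma$ and $\mathcal I_0$, each using at most $m/4$ point values, such that
\[
\sup_{g\in\mathcal G}\|g-\mathcal I_\Sigma g\|_{H^{1/2,1/4}}\lesssim(\log m)^Cm^{-\bar\kappa},\qquad
\sup_{w\in\mathcal M}\|w-\mathcal I_0w\|_2\lesssim m^{-\check\kappa}.
\]
\end{lemma}

\begin{proof}
The map $\mathcal I_0$ is given in \cite[Section~3]{BDPS}. The same section provides continuous piecewise polynomial interpolants $\bar S_j$ on $\partial\Omega$. They use $O(2^{j(d-1)})$ values and satisfy
\[
\|v-\bar S_jv\|_{H^{1/2}(\partial\Omega)}\lesssim2^{-j(\bar s-1-d/\bar p+d/2)}\|v\|_{B^{\bar s}_{\bar p}(\Omega)} .
\]
Let $X=H^{1/2}(\partial\Omega)$. As in \eqref{surplus}, the operator $L'_k-L'_{k-1}$ maps $B^{\bar\theta}_{\bar p'}(0,1;X)$ to $L^{\bar p'}(0,1;X)$ with norm $O(2^{-k\bar\theta})$. On piecewise polynomials of level $k$, passing from $L^{\bar p'}$ to $L^2$ costs a factor $2^{k(1/\bar p'-1/2)}$. Passing from $L^2$ to $H^{1/4}$ costs $2^{k/4}$. For $g\in\mathcal G$ this gives
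\[
\|(\bar S_j-\bar S_{j-1})(L'_k-L'_{k-1})g\|_{H^{1/4}(0,1;X)}\lesssim2^{-\bar\kappa(j(d-1)+k)} .
\]
These terms sum to $g$, and $H^{1/4}(0,1;X)$ embeds into $H^{1/2,1/4}(\Sigma)$. Let $\mathcal I_\Sigma g$ be the sum over $j(d-1)+k\le\bar\lambda$, where $2^{\bar\lambda}$ is a small multiple of $m/\log m$. It uses $O(\bar\lambda2^{\bar\lambda})$ values and has error $O(\bar\lambda2^{-\bar\kappa\bar\lambda})$.
\end{proof}

\section{The optimal remainder}\label{sec:optimal}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Omega=(0,1)^d$ with $d\ge2$, let $\U$ be the class of section~\ref{sec:spaces}, and let $A\ge2$. For all $8\le n\le m$,
\[
(\log m)^{-s}\,R(n,m)\ \lesssim\ \E_{n,m}(\U,A)\ \lesssim\ (\log m)^C\,R(n,m),
\]
where $R(n,m)$ is defined by \eqref{rate} and \eqref{R}.
\end{theorem}

\begin{theorem}\label{thm:bounded}
Let $\Omega=(0,1)^d$ with $d\ge2$, and let $A>1$. For all $8\le n\le m$,
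\[
\sqrt{n/m}\ \lesssim\ \E_{n,m}(\K_\infty,A)\ \lesssim\ (\log m)^{3/2}\sqrt{n/m}.
\]
\end{theorem}

This section proves the lower bounds. The upper bounds follow from Theorems~\ref{thm:boundedloss} and~\ref{thm:besovloss}.

\subsection{Hiding a mean value in oscillation}
Fix integers $j_0,k_0\ge0$, $j\ge j_0+2$ and $k\ge k_0$. Let $Q=I\times I'$, where $I$ is an open dyadic cube of side $2^{-j_0}$ and $I'$ is an open dyadic interval of length $2^{-k_0}$. Let $I^\circ$ be the cube concentric with $I$ and of half its side. Divide $I^\circ\times I'$ into
\[
D=2^{-d}\,2^{(j-j_0)d+k-k_0}
\]
cells of spatial side $2^{-j}$ and duration $2^{-k}$. Fix a nonzero product bump $\varphi\in C_c^\infty((0,1)^{d+1})$ with $0\le\varphi\le1$, and let $\varphi_c$ be its rescaled copy on the cell $c$. For $\sigma\in[-1,1]^D$ put
\[
r_\sigma=\sum_c\sigma_c\varphi_c .
\]
We identify $r_\sigma$ with the error whose residuals are $(r_\sigma,0,0)$. Its norm $\tn{\cdot}$ is $\|r_\sigma\|_Y$.

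We need three estimates. First, the supports are disjoint, and each derivative costs $2^j$ in space or $2^k$ in time. Interpolation gives
\begin{equation}\label{fa}
\sup|r_\sigma|\le1,\qquad\|r_\sigma\|_{\mathcal B}\lesssim2^{js+k\theta-j_0d/p-k_0/p'} .
\end{equation}
Second, for independent uniform signs, \eqref{sobolev} with $h=2^{-j}$ gives
\begin{equation}\label{fb}
\Ex\|r_\sigma\|_Y^2=\sum_c\|\varphi_c\|_Y^2\lesssim j4^{-j}|Q| .
\end{equation}
Third, take $\chi\in C_c^\infty(I)$ with $\chi=1$ on $I^\circ$ and $|\nabla\chi|\lesssim2^{j_0}$. Testing with $\chi(x)\mathbf 1_{I'}(t)$ gives
\begin{equation}\label{fc}
\|r_\sigma\|_Y\gtrsim2^{-j_0}|Q|^{1/2}\,\Big|\frac1D\sum_c\sigma_c\Big| .
\end{equation}

\begin{lemma}\label{lem:fool}
Let $a>0$, and suppose that $\K$ contains $ar_\sigma$ for all $Q$ as above and all $\sigma\in\{\pm1\}^D$. Let $n\ge8$ and $0<\zeta\le1/2$ satisfy
\begin{equation}\label{cond}
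m|Q|\zeta^2\le n/120,\qquad D\zeta^2\ge320\,(1+m|Q|\zeta^2).
\end{equation}
Then, with $c,C>0$ depending only on $d$,
\[
\E_{n,m}(\K,A)\ge a|Q|^{1/2}\big(c\,\zeta2^{-j_0}-CA\sqrt j\,2^{-j}\big).
\]
\end{lemma}

\begin{proof}
Let $\Ls$ be a loss with $m$ sites. Put $x=20m|Q|\zeta^2$ and $N_1=\lceil12e^{2x}\rceil$. Then $N_1+1\le14e^{n/3}\le2^n$. Independently of each other and of $\Ls$, choose
\begin{itemize}
\item a cylinder $Q$, uniformly at random;
\item a vector $\sigma^0$ of independent uniform signs;
\item vectors $\sigma^1,\dots,\sigma^{N_1}$ of independent signs with mean $\zeta$.
\end{itemize}
Put $z_l=ar_{\sigma^l}$.

By Markov's inequality, with probability at least $0.95$ the cylinder $Q$ contains at most $20m|Q|$ sites. Condition on the loss and on such a cylinder. Then $\Ls(ar_\sigma)$ depends on at most $20m|Q|$ signs. The relative entropy of a uniform sign with respect to a biased one is $-\frac12\log(1-\zeta^2)\le\zeta^2$. So the relative entropy for all the observed signs is at most $x$.

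Let $y$ be a conditional median of $\Ls(z_0)$, and let $\pi_l$ be the conditional probability that $\Ls(z_l)\le y$. The data processing inequality gives $\pi_0\log(1/\pi_1)\le x+\log2$. Since $\pi_0\ge1/2$, we get $\pi_1\ge\frac14e^{-2x}$. Hence some $l\ge1$ has $\Ls(z_l)\le y$, except with probability $e^{-3}<0.05$. Also $\Ls(z_0)\ge y$ with probability at least $1/2$. Removing the conditioning, we obtain
\begin{equation}\label{wins}
\Pb\Big(\min_{l\ge1}\Ls(z_l)\le\Ls(z_0)\Big)\ge0.4 .
\end{equation}

By Hoeffding's inequality and \eqref{cond}, all the vectors $\sigma^l$, $l\ge1$, have average at least $\zeta/2$, except with probability $N_1e^{-D\zeta^2/8}\le13e^{-40}$. By \eqref{fb}, \eqref{fc} and Markov's inequality, with probability at least $0.9$ we therefore have
\begin{equation}\label{sizes}
\tn{z_0}\le Ca|Q|^{1/2}\sqrt j\,2^{-j},\qquad\tn{z_l}\ge ca|Q|^{1/2}\zeta2^{-j_0}\quad(l\ge1).
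\end{equation}
By Fubini's theorem there is a fixed set $Z=\{z_0,\dots,z_{N_1}\}$ that satisfies \eqref{sizes} and for which the event in \eqref{wins} has probability at least $0.3$. On that event some $z_l$ with $l\ge1$ minimizes $\Ls$ on $Z$. Since $0.3>1/4$, the lemma follows.
\end{proof}

\subsection{Lower bounds for all collocation losses}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bounded}]
Apply Lemma~\ref{lem:fool} with $a=1$, $j_0=k_0=k=0$ and $\zeta=\sqrt{n/m}/11$, and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\textbf{The interior term.}
By linear programming duality, $-\log_2\varepsilon(n,m)$ is the minimum of
\[
\rho y_1+\kappa y_2+(s+1)y_3
\]
over all $y_1,y_2,y_3\ge0$ with
\begin{equation}\label{dual}
y_2+2y_3\ge\log_2(m/n),\qquad y_1+y_2+dy_3\ge\log_2m .
\end{equation}
Take a minimizer and round its entries up to multiples of $d$. This changes the objective by $O(1)$, and all entries are $O(\log m)$.

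Put $(j_0,k_0)=(y_2/d,0)$ if the first entry in the definition \eqref{rhokappa} of $\kappa$ is the smaller one, and $(j_0,k_0)=(0,y_2)$ otherwise. Put $(j_1,k_1)=(y_1/d,0)$ if $\rho=s/d$, and $(j_1,k_1)=(0,y_1)$ otherwise. With a large integer constant $C_2$, let
\[
j_2=\lceil\log_2\log m\rceil+C_2,\qquad j=j_0+j_1+j_2+y_3,\qquad k=k_0+k_1,\qquad\zeta=2^{-y_3}/11 .
\]
Then $|Q|=2^{-y_2}$ and $D=2^{d(j_2-1)+y_1+dy_3}$. From \eqref{dual} and $d\ge2$ we get
\[
m|Q|\zeta^2\le n/121,\qquad D\ge2^{d(j_2-1)}m|Q|,\qquad D\zeta^2\ge2^{d(j_2-1)}/121 .
\]
For large $C_2$, condition \eqref{cond} holds and $CA\sqrt j\,2^{-j}\le\frac c2\zeta2^{-j_0}$. By \eqref{fa} we may take $a\asymp2^{-js-k\theta+j_0d/p+k_0/p'}$. Lemma~\ref{lem:fool} now gives
\[
\E_{n,m}(\U,A)\gtrsim a|Q|^{1/2}\zeta2^{-j_0}\asymp2^{-j_2s}\,2^{-\rho y_1-\kappa y_2-(s+1)y_3}\gtrsim(\log m)^{-s}\varepsilon(n,m).
\]

\textbf{The boundary and initial terms.}
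Suppose that $\U$ contains $2m$ errors of norm at least $b$ whose residuals have disjoint supports. For one of them, say $z$, the residuals vanish at all sites with probability at least $1/2$. On that event $z$ minimizes the loss on $\{0,z\}$. Hence $\E_{n,m}(\U,A)\ge b$.

We apply this to three families of smooth bumps. In each family the other two residuals are zero.
\begin{itemize}
\item Initial bumps of width $h\asymp m^{-1/d}$ and height $ch^{\check s-d/\check p}$ have $L^2$ norm $\asymp m^{-\check\kappa}$.
\item Take bumps of spatial width $h\asymp m^{-1/(d-1)}$ and height $ch^{\bar s-d/\bar p}$, centered on a face of the cube and multiplied by a fixed bump in time. Their traces have $L^2(0,1;H^{1/2}(\partial\Omega))$ norm $\gtrsim h^{\bar s-1-d/\bar p+d/2}$.
\item Boundary bumps of duration $h\asymp1/m$ and height $ch^{\bar\theta-1/\bar p'}$, constant in space, have $H^{1/4}(0,1;L^2(\partial\Omega))$ norm $\gtrsim h^{\bar\theta+1/4-1/\bar p'}$.
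\end{itemize}
Thus $\E_{n,m}(\U,A)\gtrsim m^{-\bar\kappa}+m^{-\check\kappa}$.
\end{proof}

\subsection{Lower bounds for the usual losses}
The standard PINN loss and the consistent loss of \cite{MK} see the interior residual only through its absolute values. A variational loss that tests the strong residual by quadrature does see signs, and its square is a quadratic form in the sampled values. Neither kind is optimal.

\begin{theorem}\label{thm:old}
Let $\Omega=(0,1)^d$ with $d\ge2$, and let $A\ge1$. Suppose that a loss with $m$ sites has remainder $\varepsilon$ for two trial functions on a class $\K$.
\begin{enumerate}
\item[(i)] If $\K$ is $\U$ or $\K_\infty$, and the loss depends on the interior residual only through its absolute values, then $\varepsilon\gtrsim1$.
\item[(ii)] If $\K=\K_\infty$ and the loss is the square root of a possibly random positive semidefinite quadratic form in the sampled values, then $\varepsilon\gtrsim m^{-1/4}$.
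\end{enumerate}
\end{theorem}

\begin{proof}
Take $j_0=k_0=0$.

\textbf{Case (i):} Let $k=0$. By \eqref{fb} and \eqref{fc}, there are $j$, depending only on $A$ and $d$, and signs $\sigma$ such that $2A\|r_\sigma\|_Y\le\||r_\sigma|\|_Y$. Moreover $\||r_\sigma|\|_Y\gtrsim1$. A fixed multiple of $r_\sigma$ and the same multiple of $|r_\sigma|$ lie in $\K$, and they always have the same loss.

\textbf{Case (ii):} Write $\Ls(r_\sigma)^2=\sigma^{T}\mathsf Q\sigma$, and condition on the loss. The matrix $\mathsf Q$ is positive semidefinite, and its rows vanish for cells that contain no site.

Let $\sigma^0$ consist of independent uniform signs. Then $\Ls(r_{\sigma^0})^2$ has mean $\tr\mathsf Q$ and second moment at most $3(\tr\mathsf Q)^2$. By the Paley--Zygmund inequality, it is at least $\tr\mathsf Q/100$ with probability at least $0.32$.

Put $\eta=10^{-3}m^{-1/2}$. Let $\sigma^1$ be constant on each of the $2^k$ time slabs. Its values on the slabs are independent. They equal $1$ or $-1$ with probability $\eta/2$ each, and $0$ otherwise.

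Call a slab heavy if it contains more than $100\eta m$ sites. There are at most $1/(100\eta)$ heavy slabs, so $\sigma^1$ vanishes on all of them with probability at least $0.99$. For any other slab $J$, with indicator vector $\mathbf 1_J$, the Cauchy--Schwarz inequality gives
\[
\mathbf 1_J^T\mathsf Q\mathbf 1_J\le100\eta m\sum_{c\subset J}\mathsf Q_{cc}.
\]
So the quadratic form of the part of $\sigma^1$ outside the heavy slabs has mean at most $100\eta^2m\tr\mathsf Q=10^{-4}\tr\mathsf Q$. By Markov's inequality, $\Ls(r_{\sigma^1})^2\le\tr\mathsf Q/100$ with probability at least $0.98$. Hence $\Ls(r_{\sigma^1})\le\Ls(r_{\sigma^0})$ with probability at least $0.3$.

For large $k$, with probability at least $0.99$ a fraction at least $\eta/2$ of the slabs carry a nonzero value. Testing with $\chi(x)\sigma^1(t)$ then gives $\|r_{\sigma^1}\|_Y\ge c\sqrt\eta$. For large $j$, \eqref{fb} gives $A\|r_{\sigma^0}\|_Y\le\frac c2\sqrt\eta$ with probability at least $0.99$. All three events occur with probability at least $0.28>1/4$. Fubini's theorem, as in Lemma~\ref{lem:fool}, yields $\varepsilon\ge\frac c2\sqrt\eta$.
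\end{proof}

\subsection{Remarks on the rates}
\noindent\textbf{The three regimes.}
Solving the linear program \eqref{rate} gives the following formulas.
\begin{itemize}
\item If $\kappa\le\rho$, then $\varepsilon(n,m)=m^{-\kappa}$. The size of the trial set is irrelevant.
\item If $\rho<\kappa\le\rho+\frac12$, then $\varepsilon(n,m)=m^{-\rho}(n/m)^{\kappa-\rho}$.
\item If $\kappa>\rho+\frac12$, then $\rho=s/d$ and there is a transition at $n=m^{1-2/d}$:
\[
\varepsilon(n,m)=\begin{cases}m^{-s/d}(n/m)^{1/2},&n\ge m^{1-2/d},\\[2pt]
m^{-\beta_*}(n/m)^{(s+1-d\beta_*)/2},&n<m^{1-2/d},\end{cases}
\qquad\beta_*=\frac{(s+1-2\kappa)_+}{d-2}.
\]
The second case does not occur for $d=2$.
\end{itemize}

\noindent\textbf{Comparison with optimal recovery.}
Suppose that a map $\Psi$ recovers every $z\in\U$ from $m$ fixed sites with error at most $E$. Then the loss $\tn{\Psi(z)}$ has remainder $2E$ for every $n$, so $E\gtrsim(\log m)^{-s}R(m,m)$. Conversely, apply Theorem~\ref{thm:split} with $n=m$, and Lemma~\ref{lem:boundary}, to the difference of two elements of $\U$ with the same data. This bounds the difference by $(\log m)^CR(m,m)$. Up to logarithms, the optimal recovery error is therefore the expected sparse grid rate
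\[
R(m,m)\asymp m^{-\min\{\rho,\kappa,\bar\kappa,\check\kappa\}}.
\]
The interior term of the remainder improves on $\varepsilon(m,m)$ by a power of $n/m$ exactly when $\kappa>\rho$.

This recovery rate differs from the product rate $\tilde m^{-s/d}\hat m^{-\theta}$ stated in \cite{MK} for $\tilde m$ spatial sites and $\hat m$ times. The product rate cannot hold. Indeed, a sum of time-independent positive bumps that avoid the spatial sites lies in $\mathcal F$ and has $Y$ norm $\gtrsim\tilde m^{-s/d}$, whatever $\hat m$ is. We use none of the rates of \cite{MK}.

\section{Discretization of the norms}\label{sec:norms}
By \eqref{semigroup}, $\|w\|_Y^2$ is an average of squares of local means of $w$. A small mean on a large set can be found with few centers and many samples per center. A large mean on a small set requires many centers, with few samples each. We use all the intermediate allocations together and combine them by an order statistic.

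\subsection{An order statistic for nested averages}\label{sec:order}
Let $(\omega,\xi)$ be a random pair and $W$ a real function of it. Fix positive integers $M$ and $K$, and put $B=2\lceil4\log M\rceil+1$. Independently for $i=1,\dots,M$, carry out the following steps.
\begin{enumerate}
\item Draw a copy $\omega_i$ of $\omega$.
\item Given $\omega_i$, draw $B$ independent batches, each of $\lceil M/i\rceil$ independent copies of $\xi$.
\item Let $\hat a_i$ be the median of the $B$ batch means of $W$.
\end{enumerate}
Define
\begin{equation}\label{S}
S=\text{the $K$th largest of the numbers }\ \sqrt{K/i}\;|\hat a_i|,\quad 1\le i\le M,
\end{equation}
with $S=0$ if $K>M$. The number of evaluations of $W$ is $B\sum_i\lceil M/i\rceil=O(M\log^2(2M))$. In the next lemma $\|\cdot\|$ is the $L^2$ norm with respect to $\omega$.

\begin{lemma}\label{lem:order}
Let $W=W_0+W_1$, where $b=\Ex[|W_0|\mid\omega]$ is square integrable and $\Ex[W_1^2\mid\omega]\le\Theta^2$ for a constant $\Theta\ge0$. Put $a=\Ex[W\mid\omega]$. Let $0<\delta\le1/2$ and $K\ge2/\delta$. With probability at least $1-2e^{-\delta^2K/8}$,
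\[
\big|S-\|a\|\big|\le\delta\|a\|+14\|b\|+3\Theta\sqrt{K/M}.
\]
\end{lemma}

\begin{proof}
Condition on $\omega_i$. By Markov's inequality, a batch mean of $|W_0|$ exceeds $8b(\omega_i)$ with probability at most $1/8$. By Chebyshev's inequality, a batch mean of $W_1$ deviates from its expectation by more than $3\Theta\sqrt{i/M}$ with probability at most $1/9$. So a batch mean of $W$ is within $9b(\omega_i)+3\Theta\sqrt{i/M}$ of $a(\omega_i)$ with probability at least $3/4$. By Hoeffding's inequality the same holds for $\hat a_i$, except with probability $e^{-B/8}\le1/M$.

Put $X_i=\sqrt{K/i}\,|\hat a_i|$, $t=3\Theta\sqrt{K/M}$ and $a^\pm=(|a|\pm9b)_+$. The variables $X_i$ are independent. For each $i$, except with probability $1/M$,
\begin{equation}\label{sandwich}
\sqrt{K/i}\;a^-(\omega_i)-t\le X_i\le\sqrt{K/i}\;a^+(\omega_i)+t .
\end{equation}

\textbf{Upper bound.} Let $y=(1+\delta)\|a^+\|$. By \eqref{sandwich}, the expected number of $i$ with $X_i>y+t$ is at most
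\[
1+\sum_{i\ge1}\Pb\big(K(a^+)^2>iy^2\big)\le1+K(1+\delta)^{-2}\le K(1-\delta/2).
\]
By Chernoff's inequality this number is less than $K$, except with probability $e^{-\delta^2K/8}$. In that case $S\le y+t$.

\textbf{Lower bound.} Now let $y=(1-\delta)\|a^-\|$. If $y\le t$, then $S\ge y-t$ trivially. Suppose that $y>t$. Since $|a|\le b+\Theta$, we have $a^-\le\Theta$, and hence $K(a^-)^2/y^2\le M$. By \eqref{sandwich}, the expected number of $i\le M$ with $X_i\ge y-t$ is at least
\[
\Ex\big\lfloor K(a^-)^2/y^2\big\rfloor-1\ge K(1-\delta)^{-2}-2\ge K(1+\delta).
\]
By Chernoff's inequality this number is at least $K$, except with probability $e^{-\delta^2K/3}$. In that case $S\ge y-t$.

The lemma follows because $\big|\|a^\pm\|-\|a\|\big|\le9\|b\|$.
\end{proof}

From now on $8\le n\le m$ and $0<\delta\le1/2$. We take $K=\lceil16n/\delta^2\rceil$, and we let $M$ be the largest integer for which \eqref{S} uses at most $m/4$ evaluations. Then $M\ge cm/\log^2m$ with an absolute constant $c>0$. We also put $\Lambda=\log(1+M)$.

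\subsection{A discrete $L^2(0,1;H^{-1}(\Omega))$ norm}
Let $\omega=(x,t,\tau)$, where $(x,t)$ is uniform in $\Omega_T$ and $\tau$ is independent of it with density
\[
\frac1{\Lambda\,\tau(1+\tau)}\quad\text{on }(1/M,\infty).
\]
Given $\omega$, let $\xi\in\Omega$ have density $G_\tau(x,\cdot)/P_\tau1(x)$. On the cube this is a product of one-dimensional densities. For a bounded continuous function $w$ on $\Omega_T$ put
\begin{equation}\label{W}
W=\sqrt{2\Lambda\tau(1+\tau)}\;P_\tau1(x)\;w(\xi,t),
\end{equation}
and let $S_\Omega(w)$ be the statistic \eqref{S}. The data sites form $M$ clusters. Each cluster lies in one time slice and has spatial scale $\sqrt\tau$. The sites do not depend on $w$.

\begin{theorem}\label{thm:interior}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain of unit volume. Let $w$ be bounded and continuous, and fix any measurable splitting $w=w_0+w_1$. With probability at least $1-2e^{-2n}$,
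\[
\big|S_\Omega(w)-\|w\|_Y\big|\le\delta\|w\|_Y+15\big\||w_0|\big\|_Y+\frac C\delta(\log m)^{3/2}\sqrt{\frac nm}\,\|w_1\|_{\infty,d},
\]
where $C$ is absolute.
\end{theorem}

\begin{proof}
Split $W=W_0+W_1$ accordingly. Then $a=\sqrt{2\Lambda\tau(1+\tau)}\,P_\tau w(x,t)$, and $b$ is the same expression with $|w_0|$ in place of $w$. By \eqref{semigroup},
\[
\|a\|^2=2\int_{1/M}^\infty\|P_\tau w\|_{2,2}^2\,d\tau,\qquad\|b\|\le\big\||w_0|\big\|_Y .
\]
Since $|P_\tau w_0|\le P_\tau|w_0|$ and $\|P_\tau w_1\|_{2,2}\le\|w_1\|_{\infty,d}$, we have
\[
0\le\|w\|_Y-\|a\|\le\Big(2\int_0^{1/M}\|P_\tau w\|_{2,2}^2\,d\tau\Big)^{1/2}\le\big\||w_0|\big\|_Y+\sqrt{2/M}\,\|w_1\|_{\infty,d}.
\]
Finally, \eqref{kernel} gives $(1+\tau)P_\tau1\le2$ and
\[
\Ex[W_1^2\mid\omega]=2\Lambda\tau(1+\tau)\,P_\tau1(x)\,P_\tau(w_1^2)(x,t)\le\Lambda\|w_1\|_{\infty,d}^2 .
\]
Now apply Lemma~\ref{lem:order} with $\Theta=\sqrt\Lambda\,\|w_1\|_{\infty,d}$.
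\end{proof}

The splitting enters only the analysis. The statistic itself does not use it.

\subsection{Error control for bounded residuals}
Let $\omega$ have law $\nu/|\nu|$ and put $W=|\nu|^{1/2}\mathcal Dz(\omega)$. No inner variable is needed. The resulting statistic \eqref{S}, denoted by $S_\Sigma(z)$, uses at most $2M\le m/2$ boundary and initial sites. Define
\begin{equation}\label{Linf}
\Ls_\infty(z)=\big(S_\Omega(z_t-\Delta z)^2+S_\Sigma(z)^2\big)^{1/2}.
\end{equation}
This is a collocation loss with $m$ sites.

\begin{theorem}\label{thm:boundedloss}
Let $\Omega$ be as in Theorem~\ref{thm:interior}. Let $Z$ be a set of at most $2^n$ errors with continuous residuals and finite $\Gamma$. With probability at least $1-2^{-n}$, all $z\in Z$ satisfy
\begin{equation}\label{twosided}
\big|\Ls_\infty(z)-\tn z\big|\le\delta\tn z+\frac C\delta(\log m)^{3/2}\sqrt{\frac nm}\;\Gamma(z),
\end{equation}
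where $C$ is absolute.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:interior} with $w_0=0$ to the interior residual. Apply Lemma~\ref{lem:order} with $W_0=0$ and $\Theta=|\nu|^{1/2}\sup|\mathcal Dz|$ to $S_\Sigma$. The triangle inequality in $\mathbb R^2$ gives \eqref{twosided}. The total probability of failure is at most $4\cdot2^ne^{-2n}\le2^{-n}$.
\end{proof}

Using \eqref{twosided} for a minimizer and for a best element of $Z$ gives \eqref{cea} with $A=(1+\delta)/(1-\delta)$. This proves the upper bound in Theorem~\ref{thm:bounded}. Real parameters cost one further logarithm in $n$.

\begin{corollary}\label{cor:net}
Let $\Omega$ be as in Theorem~\ref{thm:interior}, and let $\N=\{v_\vartheta:\vartheta\in[-1,1]^P\}$. Suppose that the residuals are continuous and that, for some $\Gamma_0>0$ and $H\ge1$,
\[
\Gamma(u-v_\vartheta)\le\Gamma_0,\qquad\Gamma(v_\vartheta-v_{\vartheta'})\le H\Gamma_0\,|\vartheta-\vartheta'|_\infty .
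\]
Let $\max\{8,P\log_2(2H\sqrt m)\}\le n\le m$. With probability at least $1-2^{-n}$, estimate \eqref{twosided} holds for all $z\in u-\N$, with $\Gamma_0$ in place of $\Gamma(z)$. On this event every minimizer $\hat v$ of $\Ls_\infty(u-v)$ over $\N$ satisfies
\[
\tn{u-\hat v}\le\frac{1+\delta}{1-\delta}\inf_{v\in\N}\tn{u-v}+\frac C\delta(\log m)^{3/2}\sqrt{\frac nm}\;\Gamma_0 .
\]
The constants $C$ are absolute.
\end{corollary}

\begin{proof}
Take a uniform grid of $\lceil H\sqrt m\rceil^P\le2^n$ parameters. Every $v\in\N$ is then within $\Gamma_0m^{-1/2}$ of a grid element in the norm $\Gamma$. Apply Theorem~\ref{thm:boundedloss} to the grid.

By \eqref{kernel}, the weight in \eqref{W} is at most $\sqrt\Lambda$. Means, medians and order statistics are $1$-Lipschitz in the maximum norm. Hence $|\Ls_\infty(z)-\Ls_\infty(z')|\le C\sqrt{K\Lambda}\,\Gamma(z-z')$. Also $\tn{z-z'}\le\Gamma(z-z')$, by \eqref{semigroup} and \eqref{kernel}. Passing from the grid to $\N$ therefore changes only the constant in \eqref{twosided}.
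\end{proof}

The hypotheses hold, for instance, for $\tanh$ networks with a fixed architecture and bounded weights. It suffices that $f$ and $u_0$ be bounded and continuous, and that $g$ be Lipschitz in $x$ and $\frac12$-H\"older in $t$. The estimate is uniform over $\N$, so it also gives two-sided a posteriori control of the output of any training procedure.

\subsection{Error control for the Besov classes}
Let $z\in\U$ and $r=z_t-\Delta z$. Consider the functions in $\widetilde{\mathcal F}$ that agree with $r$ on $\mathcal X_\lambda$. They form a nonempty compact convex set. Let $r^*$ be its unique element of least $Y$ norm. It depends only on the values of $r$ on $\mathcal X_\lambda$. With $\delta=1/12$, define
\begin{equation}\label{LB}
\Ls_{\mathcal B}(z)=\Big(\big(\|r^*\|_Y+S_\Omega(r-r^*)\big)^2+\|\mathcal I_\Sigma(z|_\Sigma)\|^2_{H^{1/2,1/4}}+\|\mathcal I_0z(\cdot,0)\|_2^2\Big)^{1/2}.
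\end{equation}
This loss uses four sets of at most $m/4$ sites, and none of them depends on $z$.

\begin{theorem}\label{thm:besovloss}
Let $\Omega=(0,1)^d$ with $d\ge2$. Let $8\le n\le m$, with $m$ larger than a constant. Let $Z\subset\U$ have at most $2^n$ elements. With probability at least $1-2^{-n}$, all $z\in Z$ satisfy
\[
\tfrac56\tn z-C(\log m)^CR(n,m)\ \le\ \Ls_{\mathcal B}(z)\ \le\ \tfrac53\tn z+C(\log m)^CR(n,m).
\]
\end{theorem}

\begin{proof}
Fix $z\in Z$ and put $w=r-r^*$. This function is not random. It belongs to $2\widetilde{\mathcal F}$ and vanishes on $\mathcal X_\lambda$. The minimality of $r^*$ gives $\langle r^*,w\rangle_Y\ge0$, and hence $\|r^*\|_Y^2+\|w\|_Y^2\le\|r\|_Y^2$. Therefore
\begin{equation}\label{pyth}
\|w\|_Y\le\|r\|_Y\le\|r^*\|_Y+\|w\|_Y\le\sqrt2\,\|r\|_Y .
\end{equation}

Let $(\alpha,\beta)$ be a vertex of $\mathcal P$ at which the minimum in \eqref{rate} is attained. Insert the splitting of Theorem~\ref{thm:split} into Theorem~\ref{thm:interior}. With probability at least $1-2e^{-2n}$,
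\[
\big|S_\Omega(w)-\|w\|_Y\big|\le\tfrac1{12}\|w\|_Y+C(\log m)^C\big(\|w\|_Y^{1-\mu}\varepsilon(n,m)^\mu+m^{-\kappa}\big).
\]
We have $m^{-\kappa}\le\varepsilon(n,m)$ because $\alpha+\beta\le\kappa$. Also $\mu\ge1/(1+s)$. Young's inequality, with a larger $C$, gives
\[
\big|S_\Omega(w)-\|w\|_Y\big|\le\tfrac16\|w\|_Y+C(\log m)^C\varepsilon(n,m).
\]
By \eqref{pyth}, and since $\sqrt2+\frac16\le\frac53$, the quantity $\|r^*\|_Y+S_\Omega(w)$ lies between $\frac56\|r\|_Y$ and $\frac53\|r\|_Y$, up to the additive term $C(\log m)^C\varepsilon(n,m)$.

Lemma~\ref{lem:boundary} controls the other two terms in \eqref{LB}. The triangle inequality in $\mathbb R^3$ and a union bound over $Z$ finish the proof.
\end{proof}

Theorem~\ref{thm:besovloss} gives \eqref{cea} with $A=2$ and $\varepsilon\lesssim(\log m)^CR(n,m)$. For bounded $m$ the zero loss does the same, because $\U$ is bounded in $V$. This completes the proof of Theorem~\ref{thm:main}.

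\section{Conclusion}\label{sec:end}
For the heat equation on the cube we have found, up to logarithms, the smallest remainder in C\'ea's lemma that a collocation loss fixed in advance can achieve. On the Besov classes of \cite{MK} it is $R(n,m)$, and the optimal recovery error is its endpoint $n=m$. For bounded residuals it is $\sqrt{n/m}$. A loss that attains these rates must see cancellation in the residual, and on the bounded class no least-squares loss attains the rate for small trial sets.

We have not determined the exact powers of the logarithm, or the effect of choosing the sites adaptively. The losses \eqref{Linf} and \eqref{LB} are not convex in the residual, and their efficient minimization remains to be studied.

\end{document}
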